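# Reward Shaping Without the Recursion: A Short Proof of the UCBVI-Shaped Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate value function can spare a reinforcement learning agent from exploring most of its environment. Gupta, Pacchiano, Zhai, Kakade and Levine made this precise by bounding the regret of their algorithm, UCBVI-Shaped, in terms of a pruned state space. We give a short proof of the full version of their theorem. The main tool is an elementary lemma that sums a Bellman inequality for the *empirical* model along *real* trajectories. It replaces the simulation lemma, the confidence intervals for individual transition probabilities, the recursion over the horizon and the Azuma–Hoeffding step. It also saves a factor $H^2$ and a logarithm in the terms that are quadratic in the number of states. The only results we import are the empirical Bernstein inequality and Ville's inequality.

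## 1 Introduction

Shaped rewards are a common way to tell a reinforcement learning (RL) agent where to look. Gupta et al. [1] model such advice as an approximation $\widetilde V$ of the optimal value function $V^\star$. Their algorithm uses $\widetilde V$ to scale its exploration bonuses and to cap its value estimates. The leading term of its regret then counts only the states that the advice fails to rule out.

The reason for this is short. The cap exposes certain actions as suboptimal after few trials, and the states behind those actions are rarely visited. The harder part of the proof is to bound regret by visit counts in the first place. The agent plans in an estimated model but acts in the true one, and its value estimates depend on the same data as its model. The usual remedy compares the two models one transition probability at a time and tracks the error through all $H$ stages. This suggests a question:

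> *Can we bound the regret of UCBVI-Shaped without estimating the error in each transition probability?*

We show that we can. We attach to each observed transition a weight that turns a true expectation into, essentially, an empirical one. A counting argument shows that these weights multiply to at least one on every sample path, so they can be dropped from a product supermartingale. What remains telescopes along each episode. This bounds the regret by eight times the total bonus, plus low-order terms. Both branches of the theorem of [1] follow from that one inequality.

## 2 Related Work

**Regret Analysis with Shaping.** The algorithm, the pruned sets and the argument that limits visits to them are due to Gupta et al. [1]. We reprove that argument and claim no novelty for it. Golowich and Moitra [2] study related advice for Q-learning. The closest later work we know is by Reboul and Halconruy [3], who allow learned upper and lower envelopes and use a different bonus. Their bounds already feature the envelope width and a leading factor $\sqrt H$, as ours does. Their proof follows [1] and keeps its recursion.

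**Regret Analysis in Tabular MDPs.** That recursion comes from Azar et al. [4], and [1] imports it from the monograph [5]. Our optimism induction and our sums over visit counts are standard in this literature, as is expressing regret through action gaps [6]. For other algorithms, low-order terms without extra horizon factors were obtained by a recursion on higher moments [7] and by variance bounds based on Freedman's inequality [8]. Our proof needs no bound on a sum of variances.

**Likelihood Ratios and Betting.** Our weights resemble the likelihood ratios of a Dirichlet predictor. Jonsson et al. [9] use Dirichlet mixture martingales to build confidence sets for transitions. Proving concentration through products of fair bets goes back to Ville [10]; see also [11]. Likelihood arguments combined with a Hellinger change of measure appear in [12, 13]. We have not seen Lemma A.1, which applies such ratios directly to a Bellman inequality, elsewhere.

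## 3 Overview

Consider an episodic Markov decision process with finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$, transition kernel $P$, reward $r$ and horizon $H$. Each episode starts at $s_0$. After $H$ actions it reaches a terminal state $\perp\notin\mathcal S$, where all value functions vanish. For a pair $x=(s,a)$, write $Pg(x)=\sum_{y}P(y|x)g(y)$. The learner plays a policy $\pi_t$ in episode $t$, and
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^\star(s_0)-V^{\pi_t}(s_0)\big).$$

**Theorem 3.1 (Informal).** *With high probability, the regret of UCBVI-Shaped is at most a $\sqrt T$ term that scales with the number of unpruned states, plus terms logarithmic in $T$.*

We use the three assumptions of [1].

**Assumption 1.** The learner is given $\widetilde V$ and $\beta\ge1$ with $V^\star\le\beta\widetilde V$.

**Assumption 2.** The rewards are known and lie in $[0,1]$.

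**Assumption 3.** Each state belongs to a single stage of the episode.

By Assumption 3, we can omit stage indices, and each pair is played at most once per episode. Put $\widetilde V^{\max}=\max_s\widetilde V(s)$ and
$$U=\beta\widetilde V,\qquad M=\beta\widetilde V^{\max},\qquad W=\max_s\big(U(s)-V^\star(s)\big).$$
We always have $0\le W\le M$. The introduction of [1] also assumes $\widetilde V\le V^\star$, and under this sandwich condition $W\le(\beta-1)\widetilde V^{\max}$. Our theorem does not require it.

**Contributions.** The new ingredient is Lemma A.1. Applied twice, it takes the place of the simulation lemma and the whole chain from Lemma B.5 to Lemma B.9 of [1], including the results imported there. It gives a regret inequality that does not mention pruning, so the two branches of the theorem no longer need separate regret decompositions.

## 4 The UCBVI-Shaped Algorithm

Fix $\delta\in(0,1/3]$ and let $L_t=\ln(2SAt/\delta)>1$. Let $N_t(x)$ and $N_t(x,y)$ count the plays of $x$ and the transitions from $x$ to $y$ before episode $t$. The empirical model is $\widehat P_t(y|x)=N_t(x,y)/N_t(x)$, and the bonus is
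$$b_t(x)=\min\left\{16\sqrt{\frac{\widehat P_t(U^2)(x)\,L_t}{N_t(x)}}+\frac{12ML_t}{N_t(x)},\ 2M\right\}.\tag{1}$$
If $N_t(x)=0$, then $b_t(x)=2M$ and $\widehat P_t(\cdot|x)$ is any distribution on the next stage.

**Algorithm 1 (UCBVI-Shaped [1]).** In each episode $t=1,2,\dots$:

1. Working backward from $\widehat V_t(\perp)=0$, compute
$$\widehat Q_t(x)=\min\{r(x)+b_t(x)+\widehat P_t\widehat V_t(x),\,H\},\qquad \widehat V_t(s)=\min\{\max_a\widehat Q_t(s,a),\,U(s)\}.$$
2. Choose $\pi_t(s)\in\arg\max_a\widehat Q_t(s,a)$ for every $s$, and play $\pi_t$.

Equation (1) of [1] prints $L_1$ under the square root. We read this as a misprint, because the deviation that the bonus must dominate in their proof of optimism carries $L_t$. With the printed bonus, our proof still applies to all $T\le(2SA/\delta)^{31}$, since then $\sqrt{8L_T}\le16\sqrt{L_1}$.

## 5 Analyzing UCBVI-Shaped

We need the empirical model to be accurate on just two fixed functions, $V^\star$ and $U$. The following consequence is proved in Appendix A.1.

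**Lemma 5.1 (Optimism).** *With probability at least $1-\delta$, the following holds for all $t$. We have $V^\star\le\widehat V_t\le U$, and for every pair $x=(s,\pi_t(s))$ and both $g\in\{V^\star,U\}$,*
$$\widehat V_t(s)\le r(x)+Pg(x)+\widehat P_t(\widehat V_t-g)(x)+2b_t(x).\tag{2}$$

### 5.1 Pruning and the Regret Bound

Following [1], for $\Delta>0$ let
$$\mathrm{PseudoSub}_\Delta=\{x=(s,a):\ r(x)+PU(x)\le V^\star(s)-\Delta\}.$$
Let $\mathcal S_\Delta\subseteq\mathcal S$ consist of the states reachable from $s_0$ by a feasible path that uses no pair of $\mathrm{PseudoSub}_\Delta$. Its complement is the set $\mathrm{PathPseudoSub}_\Delta$ of [1]. A *boundary pair* is a pair of $\mathrm{PseudoSub}_\Delta$ whose state lies in $\mathcal S_\Delta$. These pairs form the set $\mathrm{BoundaryPseudoSub}_\Delta$. Write $B_\Delta$ for their number, and $S_\Delta=|\mathcal S_\Delta|\ge1$.

**Theorem 5.2.** *Under Assumptions 1–3, with probability at least $1-3\delta$, for all $T\ge1$ and $\Delta>0$,*
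$$
\begin{aligned}
\mathrm{Regret}(T)=O\bigg(M\sqrt{HS_\Delta ATL_T}+\min\bigg\{&\frac{M^2L_T\sqrt{HSAB_\Delta}}{\Delta}+WS^2A\ln(eT),\\
&\frac{M^3L_THB_\Delta}{\Delta^2}+WS_\Delta^2A\ln(eT)\bigg\}\bigg),
\end{aligned}\tag{3}
$$
*where $O$ hides an absolute constant.*

**Recovering the original theorem.** The main theorem of Gupta et al. is stated in full as [1, Theorem B.11], with probability $1-6\delta$. In our notation, its bound is (3) with two changes. The first term is multiplied by $\sqrt H$. Each term $Wn^2A\ln(eT)$, for $n\in\{S,S_\Delta\}$, is replaced by
$$\big((\beta-1)\widetilde V^{\max}H^2n^2+Mn\big)AL_T\ln(T+1).\tag{4}$$
Since $W\le(\beta-1)\widetilde V^{\max}$ under their sandwich condition, (3) implies their bound term by term. Three details of their statement deserve comment.

- The display in [1, Theorem 5.2] leaves out the terms (4), and the text after it says that low-order terms were omitted. The corresponding terms of (3) are absorbed by its first term once $T\ge S^4A\ln(eT)$. Neither proof removes them for every $T$.
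- The factor $\beta-1$ in (4) relies on $\widetilde V\le V^\star$, which is used in [1, Corollary B.7] although their Assumption 1 does not repeat it. Even without that inequality, (3) implies their bound whenever $\beta\ge1+1/(H^2L_T)$, because then $W\le M\le2(\beta-1)\widetilde V^{\max}H^2L_T$.
- Their logarithm is printed as $\ln(\widetilde V^{\max}SAT/\delta)$, which is at least $L_T/2$ when $\widetilde V^{\max}\ge1$. For smaller $\widetilde V^{\max}$ it can be negative. We then read it as $\ln(SAT/\delta)$, as in [1, Lemma B.10], from which their theorem is derived.

### 5.2 Proof Intuition for Theorem 5.2

**From Bonuses to Regret.** Taking $g=V^\star$ in (2) gives a Bellman inequality for the overestimate $F=\widehat V_t-V^\star$, but in the empirical model. Suppose first that this model were exact, and let $\phi=2W-F$. The ratios $\phi(s')/P\phi(x)$ over observed transitions $x\to s'$ have conditional mean one, so their product is unlikely ever to be large. The Bellman inequality compares $P\phi(x)$ with $\phi(s)$, and the ratios $\phi(s')/\phi(s)$ telescope. To handle the empirical model, we multiply each ratio by roughly $\widehat P_t(s'|x)/P(s'|x)$. After a slight smoothing, these extra factors have product at least one and can be discarded.

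**Counting Visits.** Taking $g=U$ in (2) shows that a pair of $\mathrm{PseudoSub}_\Delta$ is played only when its bonus is at least $\Delta/2$. Few episodes therefore cross the boundary. The two branches of (3) are two ways to add up the cost of those episodes: by Cauchy–Schwarz, or at $O(M)$ per step.

## 6 Discussion

The cap on value estimates has two roles in this proof. It eliminates pseudosuboptimal actions, and it confines the overestimate to $[0,W]$, which sets the price of planning in an empirical model. That price carries no factor of $H$ because a product telescopes exactly, however long the episode is. It is still quadratic in the number of states. Zhang et al. [14] remove such a term for a different algorithm with doubling updates. We do not know whether it can be removed for UCBVI-Shaped.

## References

[1] A. Gupta, A. Pacchiano, Y. Zhai, S. M. Kakade, and S. Levine. Unpacking reward shaping: Understanding the benefits of reward engineering on sample complexity. *NeurIPS*, 2022. arXiv:2210.09579.

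[2] N. Golowich and A. Moitra. Can Q-learning be improved with advice? *COLT*, 2022.

[3] S. Reboul and H. Halconruy. Learning upper–lower value envelopes to shape online RL: A principled approach. arXiv:2510.19528, 2025.

[4] M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

[5] A. Agarwal, N. Jiang, S. M. Kakade, and W. Sun. *Reinforcement Learning: Theory and Algorithms*. Monograph, 2019.

[6] M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.

[7] Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

[8] H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

[9] A. Jonsson, E. Kaufmann, P. Ménard, O. D. Domingues, E. Leurent, and M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.

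[10] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[11] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.

[12] O. Levy, A. Cassel, A. Cohen, and Y. Mansour. Eluder-based regret for stochastic contextual MDPs. arXiv:2211.14932, 2022.

[13] Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

[14] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

[15] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

## A Full Proofs

We use two standard inequalities.

**Empirical Bernstein** ([15, Theorem 4], applied to both tails). Let $X_1,\dots,X_n$ be i.i.d. in $[0,M]$, where $n\ge2$, with sample mean $\bar X$ and sample variance $\hat\sigma^2=\frac1{n-1}\sum_j(X_j-\bar X)^2$. For $\ell>0$, with probability at least $1-4e^{-\ell}$,
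$$|\bar X-\mathbb EX_1|\le\sqrt{\frac{2\hat\sigma^2\ell}{n}}+\frac{7M\ell}{3(n-1)}.$$

**Ville** [10]. A nonnegative supermartingale that starts at $1$ stays at most $1/\delta$ forever, with probability at least $1-\delta$.

### A.1 Proof of Lemma 5.1

We first show that, with probability at least $1-\delta$,
$$|(\widehat P_t-P)g(x)|\le b_t(x)\qquad\text{for all }t,\ x,\text{ and }g\in\{V^\star,U\}.\tag{5}$$
The left side is at most $M$, so (5) holds whenever $b_t(x)=2M$. This covers $N_t(x)\le1$.

Regard the successive outcomes of $x$ as an i.i.d. sequence drawn in advance. For $n\ge2$, apply empirical Bernstein to the values of $g$ at the first $n$ outcomes, with $\ell=2L_n$. The failure probabilities over all $x,g,n$ sum to at most $2SA\sum_{n\ge2}\delta^2/(SAn)^2\le\delta$. When $N_t(x)=n$, we have $L_n\le L_t$, and $0\le g\le U$ gives $\hat\sigma^2\le2\widehat P_t(U^2)(x)$. The deviation is then at most
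$$\sqrt{\frac{8\widehat P_t(U^2)(x)L_t}{n}}+\frac{28ML_t}{3n},$$
which proves (5).

Assume (5). If $\widehat V_t\ge V^\star$ at the next stage, then $r+b_t+\widehat P_t\widehat V_t\ge r+PV^\star=Q^\star$ at the current stage. Since $Q^\star\le H$ and $V^\star\le U$, the two caps preserve optimism. Backward induction gives $V^\star\le\widehat V_t\le U$. Finally, for $x=(s,\pi_t(s))$,
$$\widehat V_t(s)\le\widehat Q_t(x)\le r(x)+b_t(x)+\widehat P_tg(x)+\widehat P_t(\widehat V_t-g)(x),$$
and (5) gives (2). ∎

### A.2 Summing a Bellman Inequality Along Real Trajectories

A *step* is one observed transition. At a given step, $t$ denotes the episode, $x=(s,a)$ the pair played and $s'$ the next state. We also write
$$i=N_t(x)+1,\qquad k=|\operatorname{supp}P(\cdot|x)|,\qquad \kappa=\min\{1,k/i\},$$
so the step is the $i$-th play of $x$. The symbols $\sum_{\rm steps}$ and $\prod_{\rm steps}$ range over the $HT$ steps of the first $T$ episodes.

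**Lemma A.1.** *Let $C\ge0$ be a constant. Let $F_t:\mathcal S\cup\{\perp\}\to[0,C]$ be determined at the start of episode $t$, with $F_t(\perp)=0$. With probability at least $1-\delta$, the following holds for all $T$. If each step carries numbers $u,v\ge0$ such that*
$$F_t(s)+u\le\widehat P_tF_t(x)+v,\tag{6}$$
*then*
$$\sum_{t=1}^TF_t(s_0)+\sum_{\rm steps}u\ \le\ \sum_{\rm steps}(2v+4C\kappa)+2C\ln\frac1\delta.$$
*The same statement holds with $P$ in place of $\widehat P_t$ and $0$ in place of $\kappa$.*

*Proof.* The case $C=0$ is immediate, so rescale to $C=1$. Give each step the weight
$$\rho=\frac{k+z}{\max\{k,i\}},\qquad\text{where } z=\frac{N_t(x,s')}{P(s'|x)}.$$

*The weights multiply to at least one.* Fix a pair $x$. Its transitions to a given state $y$ have $z$-values $0,\ 1/P(y|x),\ 2/P(y|x),\dots$. For any $w\ge0$, at most $1+wP(y|x)$ of these are at most $w$. Summing over the $k$ possible states $y$, at most $k+w$ plays of $x$ have $z\le w$. The $j$-th smallest $z$-value among the plays of $x$ therefore satisfies $k+z\ge\max\{k,j\}$. Multiplying over $j$, and then over $x$, gives $\prod_{\rm steps}\rho\ge1$.

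*A supermartingale.* Let $\phi_t=2-F_t$, which takes values in $[1,2]$. Conditionally on everything before $s'$ is drawn,
$$\mathbb E[\rho\,\phi_t(s')]=\frac{k\,P\phi_t(x)+(i-1)\widehat P_t\phi_t(x)}{\max\{k,i\}}\le2\kappa+\widehat P_t\phi_t(x)=:D.$$
Hence the running product of $\rho\,\phi_t(s')/D$ is a nonnegative supermartingale. Apply Ville's inequality and drop the weights. With probability at least $1-\delta$,
$$\prod_{\rm steps}\frac{\phi_t(s')}{D}\le\frac1\delta\qquad\text{for all }T.\tag{7}$$

*Telescoping.* By (6), the inequality $1+w\le e^w$ and $1\le\phi_t(s)\le2$,
$$D\le\phi_t(s)+v+2\kappa-u\le\phi_t(s)\,e^{\,v+2\kappa-u/2}.$$
Within episode $t$, the ratios $\phi_t(s')/\phi_t(s)$ multiply to $2/(2-F_t(s_0))\ge e^{F_t(s_0)/2}$. Taking logarithms in (7) gives
$$\frac12\sum_{t=1}^TF_t(s_0)+\sum_{\rm steps}\Big(\frac u2-v-2\kappa\Big)\le\ln\frac1\delta,$$
which is the claim. For the version with $P$, use the same argument with $\rho=1$ and $D=P\phi_t(x)$. ∎

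### A.3 Proof of Theorem 5.2

We work on the event of Lemma 5.1 and the events of two applications of Lemma A.1. Together they have probability at least $1-3\delta$, and none depends on $T$ or $\Delta$.

**From bonuses to regret.** Let $\operatorname{gap}(x)=V^\star(s)-r(x)-PV^\star(x)\ge0$. The function $F_t=V^\star-V^{\pi_t}$ takes values in $[0,M]$ and satisfies $F_t(s)=PF_t(x)+\operatorname{gap}(x)$ at every step. The version of Lemma A.1 with $P$, taking $u=0$ and $v=\operatorname{gap}(x)$, gives
$$\mathrm{Regret}(T)\le2\sum_{\rm steps}\operatorname{gap}(x)+2M\ln\frac1\delta.$$
Next take $F_t=\max\{\widehat V_t-V^\star,0\}$, which always lies in $[0,W]$. By optimism it equals $\widehat V_t-V^\star$. So (2) with $g=V^\star$ is exactly (6) with $u=\operatorname{gap}(x)$ and $v=2b_t(x)$, and Lemma A.1 gives
$$\sum_{\rm steps}\operatorname{gap}(x)\le4\sum_{\rm steps}\big(b_t(x)+W\kappa\big)+2W\ln\frac1\delta.$$
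Combining the two bounds,
$$\mathrm{Regret}(T)\le8\sum_{\rm steps}\big(b_t(x)+W\kappa\big)+6M\ln\frac1\delta.\tag{8}$$

**The cost of a set of pairs.** Write $L=L_T$, and call $b_t(x)+W\kappa$ the *cost* of a step. It is at most $3M$. Moreover,
$$b_t(x)\le26M\sqrt{L/i}.\tag{9}$$
For $i=1$ this is clear. For $i\ge2$, put $w=\sqrt{L/(i-1)}\le\sqrt{2L/i}$ and note that $b_t(x)\le M\min\{16w+12w^2,2\}\le18Mw$.

Consider a set of at most $nA$ pairs, each with $k\le n$, played at most $m$ times in total. We use $\sum_{i\le N}i^{-1/2}\le2\sqrt N$, Cauchy–Schwarz over the pairs, and $\sum_{i\le T}1/i\le\ln(eT)$. These show that the total cost of the set is at most
$$\min\Big\{52M\sqrt{nAmL}+Wn^2A\ln(eT),\ \ 3Mm\Big\}.\tag{10}$$

**Pruning.** Call a pair *good* if its state lies in $\mathcal S_\Delta$ and it is not in $\mathrm{PseudoSub}_\Delta$. A good pair leads either only to $\perp$ or only to states of $\mathcal S_\Delta$. Thus (10) applies with $n=S_\Delta$ and $m=HT$, and the good pairs cost at most
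$$52M\sqrt{HS_\Delta ATL}+WS_\Delta^2A\ln(eT).\tag{11}$$

Suppose a step plays $x\in\mathrm{PseudoSub}_\Delta$. Lemma 5.1 with $g=U$ gives
$$V^\star(s)\le\widehat V_t(s)\le r(x)+PU(x)+2b_t(x)\le V^\star(s)-\Delta+2b_t(x).$$
By (9), this forces $i\le52^2M^2L/\Delta^2$. In any episode, the first pair that is not good is a boundary pair. The pairs that are not good are therefore played at most $m=52^2HB_\Delta M^2L/\Delta^2$ times in total. By (10) with $n=S$, they cost at most
$$\min\left\{\frac{52^2M^2L\sqrt{HSAB_\Delta}}{\Delta}+WS^2A\ln(eT),\ \ \frac{3\cdot52^2M^3LHB_\Delta}{\Delta^2}\right\}.\tag{12}$$

Insert (11) and (12) into (8), and use $S_\Delta\le S$. If $T\ge L$, the last term of (8) is at most $6M\sqrt{TL}$, and (3) follows. If $T<L$, then (3) holds because $\mathrm{Regret}(T)\le MT\le M\sqrt{TL}$. ∎
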